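# A Short Proof of Detailed Balance for the Multiple-Try Method in Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the theorem of Liu, Liang, and Wong that the *multiple-try Metropolis* rule is reversible with respect to its target distribution. We divide the uniform variable of the acceptance test by the total weight of the trials. This cancels the denominator of the selection probability, and selection and acceptance become the same threshold test, applied once at each end of the move. Detailed balance follows by multiplying the two probabilities. The argument extends to correlated trials. It also gives the total variation limit of one transition as the number of independent trials grows, from any state at which the mean trial weight is positive and finite.

KEY WORDS: Auxiliary variable; Detailed balance; Markov chain Monte Carlo; Metropolis algorithm; Multiple-try Metropolis; Slice sampling.

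## 1. INTRODUCTION

Markov chain Monte Carlo methods sample from a distribution $\pi$ by running a chain that leaves $\pi$ invariant. Since the work of Metropolis, Rosenbluth, Rosenbluth, Teller, and Teller (1953) and Hastings (1970), the usual way to secure invariance has been the detailed balance condition

$$\pi(x)A(x,y)=\pi(y)A(y,x), \tag{1}$$

where $A(x,y)$ is the density of an accepted move from $x$ to $y$. For a Metropolis–Hastings (M–H) step, this condition involves only two points. The multiple-try Metropolis (MTM) of Liu, Liang, and Wong (2000) involves $2k$ points: it selects a candidate from $k$ weighted trials and then judges it against a reference set drawn around the candidate. Their main result, Theorem 1 of their article, is that (1) still holds. A version for symmetric proposals appeared earlier in molecular simulation (Frenkel and Smit 1996).

The proofs known to us follow two approaches. The original one integrates over the unselected trials and the reference points together. It expresses $\pi(x)A(x,y)$ as a $(2k-2)$-fold integral, rearranges the integrand into a minimum of reciprocal weight sums, and obtains symmetry by exchanging the two sets of variables. Yang and Liu (2023) and Bertholom, Douc, and Roueff (2026) derived MTM kernels in the same manner.

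The other approach, which builds on Tierney (1998), views MTM as an M–H step whose proposal is an involution of a larger space (Neklyudov, Welling, Egorov, and Vetrov 2020, app. B.3; Glatt-Holtz, Holbrook, Krometis, and Mondaini 2026). The most economical version that we know is due to Andrieu, Lee, and Livingstone (2020, sec. 6.1). One writes a joint density for $2k$ points and two indices, specifies the involution, and computes its acceptance ratio. A general theorem then gives reversibility on the larger space, and a further proposition transfers it to the original space.

Both approaches compare the joint law of the trial and reference sets with its mirror image. We avoid this joint law by introducing one scalar, the *level*, that lets us treat the two sets separately. Selection contributes a probability $F_v(x,y)$ at level $v$, acceptance contributes $F_v(y,x)$, and the product is symmetric. The proof covers every $k$ and all of the proposals and weights admitted by Liu et al. It uses no earlier reversibility result, not even that for the M–H rule.

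Turning the uniform variable of a Metropolis test into a level is an established idea from slice sampling (Higdon 1998; Neal 2003). The closest use known to us is that of Rudolf and Ullrich (2013, sec. 3.4), who represented the ordinary Metropolis algorithm as a slice sampler in order to study its positivity. Their level lies below the target density. Ours lies below the reciprocal of the random total weight, so that its density cancels the normalization in the selection step. We have not seen this choice used to prove the reversibility of MTM.

Section 2 states the rule and proves the theorem. Section 3 applies the argument to correlated trials and to the limit of many trials, and Section 4 compares it with the earlier proofs.

## 2. DETAILED BALANCE FOR MULTIPLE-TRY METROPOLIS

Let the target $\pi(\cdot)$ and the proposals $T(x,\cdot)$ be probability densities with respect to a common $\sigma$-finite measure, such as Lebesgue or counting measure. Let $\lambda(x,y)=\lambda(y,x)\ge 0$. We take these functions to be finite and jointly measurable, and put

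$$w(x,y)=\pi(x)T(x,y)\lambda(x,y),\qquad \rho(x,y)=T(x,y)T(y,x)\lambda(x,y).$$

Thus $\rho$ is symmetric and $T(x,y)w(y,x)=\pi(y)\rho(x,y)$. For a fixed $k\ge1$, one transition from the state $x$ runs as follows.

*Multiple-try Metropolis*

1. Generate independent trials $y_1,\dots,y_k$ from $T(x,\cdot)$, with total weight $S=\sum_{j=1}^k w(y_j,x)$.

2. Choose the index $J=j$ with probability $w(y_j,x)/S$, and set $Y=y_J$.

3. Generate independent reference points $x_1^*,\dots,x_{k-1}^*$ from $T(Y,\cdot)$, and set $S^*=w(x,Y)+\sum_{i=1}^{k-1}w(x_i^*,Y)$.

4. Move to $Y$ with probability $\min\{1,S/S^*\}$, and otherwise stay at $x$.

If $S=0$, then nothing is selected and the chain stays at $x$. If $S>0=S^*$, then the move is accepted. Liu et al. also assumed that $T(x,y)>0$ implies $T(y,x)>0$ and $\lambda(x,y)>0$, but we do not need these conditions.

**Theorem 1** (Liu, Liang, and Wong). The MTM rule satisfies (1). The resulting chain is therefore reversible with respect to $\pi$ and leaves $\pi$ invariant.

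*Proof.* For $v>0$, define

$$F_v(x,y)=P\Big[\,v\Big\{w(y,x)+\sum_{i=1}^{k-1}w(z_i,x)\Big\}<1\Big],\qquad z_i \text{ iid from } T(x,\cdot).$$

Carry out step 4 by accepting when $US^*<S$, where $U$ is an independent uniform variable on $(0,1)$. In terms of the level $V=U/S$, we accept when $VS^*<1$.

*Selection.* Given the trials, $V$ is independent of $J$ and has density $S\cdot 1\{vS<1\}$ on $v>0$. Multiplying by $w(y_j,x)/S$ gives

$$P(J=j,\ V\in dv\mid y_1,\dots,y_k)=w(y_j,x)\,1\{vS<1\}\,dv, \tag{2}$$

where both sides vanish if $S=0$. With $y_j=y$ held fixed, the indicator has mean $F_v(x,y)$ over the other trials. Each $y_j$ has density $T(x,\cdot)$, so summing over $j$ shows that $(Y,V)$ has density

$$k\,T(x,y)w(y,x)F_v(x,y)=k\,\pi(y)\rho(x,y)F_v(x,y). \tag{3}$$

*Acceptance.* Given $(Y,V)=(y,v)$, the reference points are iid from $T(y,\cdot)$. By definition, then, the event $vS^*<1$ has probability $F_v(y,x)$. Hence

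$$\pi(x)A(x,y)=\int_0^\infty k\,\pi(x)\pi(y)\rho(x,y)\,F_v(x,y)F_v(y,x)\,dv, \tag{4}$$

which is symmetric in $x$ and $y$. This proves (1).

All remaining transitions leave the state unchanged. Thus when $X_t\sim\pi$, the pair $(X_t,X_{t+1})$ has a symmetric law, and in particular $X_{t+1}\sim\pi$. ∎

Equation (2) has a geometric meaning. Take a rectangle of width $S$ and height $1/S$, and cut it into vertical strips of widths $w(y_j,x)$. A uniform point in the rectangle determines $J$ by its strip and $V$ by its height. The area is 1 whatever the trials may be, so no normalizing constant appears. The move is accepted when the point is also lower than the top of the rectangle built from the reference set.

## 3. FURTHER USES OF THE LEVEL

### 3.1 Correlated Trials

Trials may be correlated (Craiu and Lemieux 2007) or drawn from different proposals (Casarin, Craiu, and Leisen 2013). Yang and Liu (2023) proved detailed balance for a rule that combines these variations. The proof of Theorem 1 handles such rules with one extra subscript.

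Let the trials from $x$ have a joint law with marginal densities $T_j(x,\cdot)$. Suppose that a measurable kernel $Q_j(x,y;\cdot)$ gives the conditional law of the other trials when $y_j=y$. Define $w_j$ and $\rho_j$ as before from $T_j$ and a symmetric $\lambda_j\ge0$, and select $J=j$ with probability $w_j(y_j,x)/S$, where $S=\sum_i w_i(y_i,x)$. After selecting $y_j=y$, set $x_j^*=x$ and draw the other reference points from $Q_j(y,x;\cdot)$. Then apply step 4 with $S^*=\sum_i w_i(x_i^*,y)$.

Let $F_{j,v}(x,y)$ be the probability that $vS<1$ when $y_j=y$ and the other trials follow $Q_j(x,y;\cdot)$. Equation (2) holds with $w_j$ in place of $w$, so $(J,Y,V)$ has density $\pi(y)\rho_j(x,y)F_{j,v}(x,y)$. Given these three variables, the acceptance probability is $F_{j,v}(y,x)$. Therefore

$$\pi(x)A(x,y)=\sum_{j=1}^k\int_0^\infty \pi(x)\pi(y)\rho_j(x,y)F_{j,v}(x,y)F_{j,v}(y,x)\,dv,$$

and every term is symmetric.

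### 3.2 The Limit of Many Trials

We return to the rule of Section 2, write $A_k$ for $A$, and let $M(x)=\int\pi(y)\rho(x,y)\,dy$ be the mean weight of a trial from $x$. Liu et al. (2000, secs. 3.2 and 3.3) identified the limit of $A_k$ informally. Gagnon, Maire, and Zanella (2023) proved weak convergence of the stationary chain under regularity conditions and finite fourth moments of the weights and their reciprocals. Glatt-Holtz et al. (2026) treated general state spaces by a uniform law of large numbers. In our setting, the ordinary law of large numbers gives convergence of a single transition, although without a rate.

**Theorem 2.** In the setting of Section 2, let $x$ be a state with $0<M(x)<\infty$. Then, with $1/\infty=0$,

$$\lim_{k\to\infty}\int\left|A_k(x,y)-\frac{\pi(y)\rho(x,y)}{\max\{M(x),M(y)\}}\right|dy=0. \tag{5}$$

Consequently, the law of one MTM transition from $x$ converges in total variation.

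*Proof.* By (3), the pair $(Y,kV)$ has density $g_k(y,u)=\pi(y)\rho(x,y)F_{u/k}(x,y)$, of total mass $P(S>0)\le1$. Its conditional acceptance probability is $h_k(y,u)=F_{u/k}(y,x)$. The law of large numbers for nonnegative variables, which allows an infinite mean, gives

$$g_k\to g=\pi(y)\rho(x,y)\,1\{uM(x)<1\},\qquad h_k\to h=1\{uM(y)<1\}$$

for each $y$ and all but at most two values of $u>0$. Because $g$ has total mass 1, we have $\iint|g_k-g|\le2\iint(g-g_k)_+$. Thus

$$\iint|g_kh_k-gh|\le 2\iint(g-g_k)_+ +\iint g\,|h_k-h|.$$

Both integrands on the right are bounded by $g$, so the right side tends to 0 by dominated convergence. Integrating $g_kh_k$ and $gh$ over $u$ gives the two terms in (5), which proves that limit. The probability $1-\int A_k(x,y)\,dy$ of accepting no move then converges as well, and the last assertion follows. ∎

## 4. DISCUSSION

The earlier proofs of Theorem 1 are not long, and ours shares two ingredients with the original: the symmetry of $\pi(x)T(x,y)w(y,x)$ and the sum over the selected index. The simplification is that the single cancellation in (2) replaces three steps: writing the joint density of the trial and reference sets, reconciling it algebraically with the acceptance ratio, and exchanging the two sets. Compared with the involution proofs, we also dispense with the general reversibility theorem and its transfer to the original space (Andrieu et al. 2020, thm. 3 and prop. 1).

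Formula (4) must of course agree with the multiple integral of Liu et al. One can pass between them by the standard identity $\min\{a,b\}=\int_0^\infty1\{v<a\}1\{v<b\}\,dv$ for $a,b\ge0$. Bertholom et al. (2026, lemma 2.3) used a form of this identity to compare multiple-try kernels with state-independent proposals, after deriving those kernels by direct integration. Introducing the level at the outset makes both the multiple integral and the identity unnecessary.

The proof also explains why the reference set is there. At level $v$, competition among the trials multiplies a symmetric flow by the asymmetric factor $F_v(x,y)$. Symmetry is restored by accepting with probability $F_v(y,x)$. That probability is generally hard to compute, and drawing the reference set simulates an event that has exactly this probability.
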